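\documentclass[english]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1 \|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}

\title{Following the Leader on Curved Constraint Sets:\\
Logarithmic Regret from a First Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lattimore, Gy\"orgy and Szepesv\'ari showed that in online linear prediction the follow the leader (FTL) algorithm has logarithmic regret, provided that the principal curvatures of the constraint set and the lengths of the average loss vectors stay away from zero. We give a short, self-contained proof of their theorem. Earlier proofs pass from local curvature to a global inequality either by integrating along plane sections of the boundary or by quoting a form of Blaschke's rolling theorem. Here this step is done by setting the derivative of one explicit function to zero. The argument also lowers the coefficient of the logarithm in the original bound from $2$ to $1/2$, the best possible value for FTL.
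\end{abstract}

\section{Introduction}

A learner who must predict repeatedly can simply choose whatever would have been best so far. This rule, called follow the leader (FTL), can have linear regret when the losses are linear, because a small change in the data may move the leader a long way. A curved constraint set limits such jumps. The main result of \citet[Theorem~3.3]{HLGS17a} makes this precise: if the boundary of the constraint set has principal curvatures at least $\lambda_0$, the loss vectors have length at most $M$, and their running averages have length at least $L_n$, then the regret of FTL after $n$ rounds is at most $\frac{2M^2}{\lambda_0L_n}(1+\log n)$.

The difficulty in this theorem is that curvature describes the boundary only near a point, whereas regret compares points that may be far apart. In this paper we bridge the gap with a first derivative test. We subtract the two sides of the inequality that we need and regard the difference as a function on the boundary. Its derivative can vanish only at the top and at the bottom of the set, where its values are explicit. The inequality then says that FTL has at most $1/\lambda_0$ times the regret it would have on the unit ball, and that regret is bounded in one line.

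The original proof cuts the boundary with a plane through two leaders and projects the normal vectors onto that plane. It then selects a monotone arc of the section, bounds the curvature of this arc, integrates along it, and compares projected angles with true ones. None of these steps is needed here. Short analyses are also known for \emph{strongly convex} sets, notably those of \citet{Mol20} and \citet[Theorem~3.1]{KAP21}; the journal version of the original paper also treats such sets \citep{HLGS17b}. Strong convexity has the advantage of allowing corners and other norms, but it is already a global property. To recover the theorem above from these analyses, one must first show that a curvature bound implies strong convexity. \citet[Proposition~A.1]{HLGS17a} do this by quoting Theorem~3.2.9 of \citet{Sch14}, a form of Blaschke's rolling theorem. Our proof starts from the curvature bound and quotes no such result. In related work, \citet{FJ14} obtain logarithmic regret for FTL on sublevel sets of strongly convex functions, and \citet{TI24} obtain fast stochastic rates by assuming an enclosing tangent ball.

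Our contribution is the proof of the key inequality, \eqref{eq:key} below, and not its statement. The inequality occurs at the end of the original proof, from which we also take the regret identity and the estimate of an angle by a distance; both are reproved here. It is also equivalent to the outer form of the rolling theorem \citep{Bla16,Rau74,Del79}. That theorem is usually proved by reduction to the plane, or by inverting the Gauss map and comparing Hessians of support functions; see \citet{Sch14} and the history in \citet{Dra24}. Locating the critical points of a height function through the Gauss map is a classical device \citep{CL57}, and our function is a height function of a parallel hypersurface. We are not aware of an earlier appearance of the argument given here.

\section{Preliminaries: linear prediction and the follow the leader algorithm}

Let $\cW\subset\R^d$ be a convex body, that is, a non-empty compact convex set, and let $\cF\subset\R^d$ be non-empty and compact. In round $t=1,\dots,n$ the learner chooses $w_t\in\cW$, then observes $f_t\in\cF$ and pays $\ip{w_t,f_t}$. The regret is
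\[
R_n=\sum_{t=1}^n\ip{w_t,f_t}-\min_{w\in\cW}\sum_{t=1}^n\ip{w,f_t}\,.
\]
FTL starts from some $w_1\in\cW$ and for $t\ge2$ takes $w_t$ to be any minimizer of $\sum_{i<t}\ip{w,f_i}$ over $\cW$. Throughout, $\norm{\cdot}$ is the Euclidean norm.

\subsection{Support functions}

The support function of $\cW$ is $\Phi(\theta)=\max_{w\in\cW}\ip{w,\theta}$. Put $S_0=0$, $S_t=-(f_1+\dots+f_t)$ and $\Theta_t=S_t/t$. In this notation the FTL rule reads
\begin{equation}\label{eq:ftl}
\ip{w_t,S_{t-1}}=\Phi(S_{t-1})\,.
\end{equation}
This includes $t=1$, where both sides are zero.

\section{Regret analysis of FTL}

We begin with an exact formula for the regret. It is Proposition~3.1 of \citet{HLGS17a}, written for sums in place of averages.

\begin{prop}\label{prop:regret}
For FTL, $R_n=\sum_{t=1}^n\bigl(\Phi(S_t)-\ip{w_t,S_t}\bigr)$.
\end{prop}
\begin{proof}
By \eqref{eq:ftl}, $\ip{w_t,f_t}=\Phi(S_{t-1})-\ip{w_t,S_t}$. Substitute this into $R_n=\sum_{t}\ip{w_t,f_t}+\Phi(S_n)$ and use $\Phi(S_0)=0$.
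\end{proof}

\subsection{Constraint sets with a curved boundary}

Suppose that $\cW$ is $C^2$, meaning that its boundary $\bd(\cW)$ is a twice continuously differentiable hypersurface. Let $u(w)$ be the outer unit normal at $w\in\bd(\cW)$, and let $T_w=u(w)^\perp$ be the tangent space. The Gauss map $u$ is continuously differentiable, and its differential $\nabla u(w)$ is a linear map of $T_w$ into itself. The eigenvalues of this map are, by definition, the \emph{principal curvatures} at $w$. Since $\cW$ is convex, the tangent hyperplane at a boundary point supports $\cW$, and it is the only hyperplane through that point to do so. Thus, for $w\in\cW$ and $\theta\ne0$,
\begin{equation}\label{eq:normal}
\ip{w,\theta}=\Phi(\theta)
\quad\Longleftrightarrow\quad
w\in\bd(\cW)\ \text{ and }\ u(w)=\theta/\norm{\theta}\,.
\end{equation}
In particular, every unit vector is the normal at some boundary point.

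\begin{thm}\label{thm:main}
Let $d\ge2$ and let $\cW\subset\R^d$ be a $C^2$ convex body whose principal curvatures are everywhere at least $\lambda_0>0$. Put $M=\max_{f\in\cF}\norm{f}$, and suppose that $L_n=\min_{1\le t\le n}\norm{\Theta_t}>0$. Then FTL, started from any $w_1\in\bd(\cW)$, satisfies
\[
R_n\;\le\;\frac{2M}{\lambda_0}+\frac{M^2}{2\lambda_0L_n}\sum_{t=1}^{n-1}\frac1t
\;\le\;\frac{2M^2}{\lambda_0L_n}\,(1+\log n)\,.
\]
\end{thm}

The last bound is that of \citet[Theorem~3.3]{HLGS17a}. Their statement also assumes that $\Phi$ is differentiable at each $\Theta_t$, which we will not use.

\begin{proof}
The key inequality is that, for all $w\in\bd(\cW)$ and $\theta\in\R^d$,
\begin{equation}\label{eq:key}
\lambda_0\bigl(\Phi(\theta)-\ip{w,\theta}\bigr)\le\norm{\theta}-\ip{u(w),\theta}\,.
\end{equation}
Let us first deduce the theorem from it. For $t\ge2$ we have $S_{t-1}\ne0$, so \eqref{eq:ftl} and \eqref{eq:normal} give $w_t\in\bd(\cW)$ and $u(w_t)=S_{t-1}/\norm{S_{t-1}}$. By Proposition~\ref{prop:regret} and \eqref{eq:key},
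\begin{equation}\label{eq:ball}
\lambda_0R_n\le\sum_{t=1}^n\bigl(\norm{S_t}-\ip{u(w_t),S_t}\bigr)\,.
\end{equation}
The first term is at most $2\norm{S_1}\le2M$. For $t\ge2$, expanding $\norm{f_t}^2=\norm{S_t-S_{t-1}}^2$ shows that the $t$th term is
\begin{equation}\label{eq:term}
\norm{S_t}-\frac{\ip{S_{t-1},S_t}}{\norm{S_{t-1}}}
=\frac{\norm{f_t}^2-(\norm{S_t}-\norm{S_{t-1}})^2}{2\norm{S_{t-1}}}
\le\frac{M^2}{2(t-1)L_n}\,.
\end{equation}
Summing gives the first bound of the theorem. The second follows from $L_n\le\norm{f_1}\le M$ and $\sum_{t=1}^{n-1}1/t\le\sum_{t=2}^n2/t\le2\log n$.

We now prove \eqref{eq:key}. By homogeneity we may take $\norm{\theta}=1$. For $0<\lambda<\lambda_0$, define on the compact hypersurface $\bd(\cW)$ the function
\[
g_\lambda(w)=1-\ip{u(w),\theta}-\lambda\bigl(\Phi(\theta)-\ip{w,\theta}\bigr)\,.
\]
At a point $w$ where $g_\lambda$ is largest or smallest, its derivative vanishes:
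\[
\ip{(\lambda I-\nabla u(w))\,v,\ \theta}=0\qquad\text{for all }v\in T_w\,.
\]
Since $\lambda$ is not a principal curvature, $\lambda I-\nabla u(w)$ maps $T_w$ onto $T_w$. Hence $\theta\perp T_w$, that is, $u(w)=\pm\theta$. Evaluating $g_\lambda(w)$ in these two cases by \eqref{eq:normal}, we get
\begin{equation}\label{eq:two}
\min g_\lambda,\ \max g_\lambda\ \in\ \{0,\ 2-\lambda D\}\,,
\end{equation}
where $D=\Phi(\theta)+\Phi(-\theta)\ge0$ is the width of $\cW$ in direction $\theta$.

If $\lambda_0D>2$, we could take $\lambda=2/D$, and \eqref{eq:two} would force $g_\lambda\equiv0$. Every boundary point would then be a minimizer and have normal $\pm\theta$. This is impossible, because every unit vector is a normal and $d\ge2$. So $\lambda_0D\le2$, and \eqref{eq:two} gives $g_\lambda\ge0$ for all $0<\lambda<\lambda_0$. Letting $\lambda\to\lambda_0$ yields \eqref{eq:key}.
\end{proof}

Inequality \eqref{eq:ball} has a direct meaning. The unit ball has support function $\norm{\cdot}$, and $u(w_t)$ is what FTL, started from $u(w_1)$, plays on it against the same losses. By Proposition~\ref{prop:regret}, the right-hand side of \eqref{eq:ball} is the regret of that run. The ball of radius $1/\lambda_0$ is therefore the worst constraint set allowed by the theorem, for each loss sequence separately. The next example uses it to show that the constants $2$ and $1/2$ in the first bound cannot be lowered.

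\begin{example}
Let $\cW$ be the ball of radius $1/\lambda_0$ about the origin, so that \eqref{eq:key} and \eqref{eq:ball} are equalities. If $\norm{f_1}=M$ and $w_1=f_1/(\lambda_0M)$, then $R_1=2M/\lambda_0$.

Next fix $0<L<M$ and orthonormal vectors $e_1,e_2$, and let $f_t=-Le_1+(-1)^t\sqrt{M^2-L^2}\,e_2$. This is a deterministic relative of the ``half-adversarial'' data of \citet{HLGS17a}. We have $\norm{f_t}=M$, $L_n=L$ for $n\ge2$, and $\norm{S_t}=tL+O(1/t)$. By the identity in \eqref{eq:term}, the $t$th term of \eqref{eq:ball} is $(M^2-L^2)/(2Lt)+O(1/t^2)$. Hence, as $n\to\infty$,
\[
R_n=\frac{M^2-L^2}{2\lambda_0L}\,\log n+O(1)\,.
\]
Since $L/M$ may be arbitrarily small, no constant below $1/2$ is valid for FTL.
\end{example}

\section{Conclusion}

The logarithmic regret of FTL on curved sets follows from a telescoping sum, the expansion of a square and a first derivative test. Curvature enters only through the fact that no $\lambda<\lambda_0$ is an eigenvalue of $\nabla u(w)$. A natural question is whether other algorithms also admit a comparison with the ball that holds for each loss sequence.

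\appendix
\section{Appendix: Enclosing balls and strongly convex sets}

This appendix relates \eqref{eq:key} to the conditions used in earlier work. It is not needed for Theorem~\ref{thm:main}.

Inequality \eqref{eq:key} can be rearranged as $\Phi(\theta)\le\ip{w-u(w)/\lambda_0,\theta}+\norm{\theta}/\lambda_0$. The right-hand side is the support function of the ball with center $w-u(w)/\lambda_0$ and radius $1/\lambda_0$. So \eqref{eq:key} holds for all $\theta$ exactly when this tangent ball contains $\cW$, which is the assertion of the rolling theorem.

For a strongly convex set, smooth or not, the same inclusion follows from the definition by a standard argument \citep[compare][Lemma~2.1]{KAP21}. Here $\cW$ is called $\lambda_0$-strongly convex if, for all $w,y\in\cW$ and $\gamma\in[0,1]$, it contains the ball of radius $\gamma(1-\gamma)\lambda_0\norm{y-w}^2/2$ about $w+\gamma(y-w)$. Let $u$ be any outer unit normal at $w\in\bd(\cW)$. The ball just described lies in the half-space $\{x:\ip{x-w,u}\le0\}$, so
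\[
\gamma\ip{y-w,u}+\gamma(1-\gamma)\frac{\lambda_0}{2}\norm{y-w}^2\le0\,.
\]
Dividing by $\gamma$, letting $\gamma\to0$ and completing the square gives $\norm{y-(w-u/\lambda_0)}\le1/\lambda_0$. Thus \eqref{eq:key} holds with $u$ in place of $u(w)$. The first half of the proof of Theorem~\ref{thm:main} now applies, with any outer unit normal at $w_1$ and the normal $S_{t-1}/\norm{S_{t-1}}$ at $w_t$ for $t\ge2$. Both bounds therefore hold for every $\lambda_0$-strongly convex body as well.

\end{document}
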